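# Exponential convergence of moment neural networks for non-convex mean-field control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the size of the moment networks that approximate the solution of a Bellman equation on the Wasserstein space. The underlying control problem has idiosyncratic noise and a periodic interaction kernel. We assume neither convexity in the distribution nor smallness of the data, so the solution need not be differentiable. For an analytic kernel, moments of degree $O(\log(1/\varepsilon))$ and a ReLU network of size polynomial in $\log(1/\varepsilon)$ give accuracy $\varepsilon$, uniformly in time and in the distribution. Least squares then learns the solution at an almost parametric rate. Bin and quantile networks converge at best algebraically. For a $C^q$ kernel the size is $\varepsilon^{-2d/q}$ up to logarithms, which is optimal at polylogarithmic depth. Without noise, no polynomial bound holds unless $\mathrm{NP}\subset \mathrm{P/poly}$.

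## 1 Introduction

The value of a mean-field control problem is a function of time and of a probability distribution. To compute it with a neural network, one first replaces the distribution by finitely many features. Pham and Warin [20, 21] use bin masses or learned averages. Warin [25] introduces quantiles and moments, proves universal approximation theorems, and finds that moments work best in his bivariate tests. He concludes that they open the way to multivariate PDEs on the Wasserstein space, and they are used for this purpose in [22].

These theorems do not bound the size of the network. For general functionals of an infinite-dimensional variable, this size can be exponential in a power of $1/\varepsilon$ [14]. Rates are known under a low-dimensional dependence on the measure [17], and for monotone games with finitely many states [10].

The closest quantitative result is the Fourier–Galerkin approximation of Delarue and Martini [5]. It has an algebraic rate, for convex costs and smooth positive initial densities, and its authors leave open the removal of convexity. Without convexity, optimal controls need not be unique and the value function need not be differentiable [3, 4]. The usual route to exponential rates, through holomorphy of the target [18, 19], is therefore not available.

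In this article we show that exponential rates hold nevertheless. For every horizon and every positive noise level:

- If the interaction kernel is analytic, a moment network of size $C\log^\kappa(1/\varepsilon)$ approximates the value function within $\varepsilon$ (Theorem 3.3). The bound holds at all distributions on a given rectangle, including the atomic ones and those where the value is singular.
- If the kernel is $C^q$, size $C\varepsilon^{-2d/q}\log^\kappa(1/\varepsilon)$ is enough. The horizon and the lack of convexity affect only $C$ and $\kappa$. The terminal condition alone already requires the power $2d/q$.
- In the analytic case, training on $M$ distributions with $N$ samples each gives a mean squared error of order $1/M+1/N$, up to logarithms.
- Bin and quantile networks converge at best algebraically, for every non-constant continuous functional.
- The noise cannot be removed, even in dimension one, unless $\mathrm{NP}\subset\mathrm{P/poly}$.

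The starting point is a classical Lyapunov–Schmidt argument, in the spirit of [1, 8]. We carry it out in a complex domain, with constants independent of the radius of analyticity of the kernel. It writes the value as the minimum, over a fixed cube, of a holomorphic function that a small network can evaluate. A grid search over this cube would cost a power of $1/\varepsilon$ growing with its dimension. Instead, the network interpolates the function and minimizes the interpolant by real algebraic geometry [23]. Emulating an iterative solver by a network is a known technique for PDEs with a unique, stable solution [11, 18].

Section 2 describes the control problem and builds the holomorphic function. Section 3 treats the networks and their training. Section 4 gives three test cases on which the results cannot be improved, and Section 5 concludes.

**Notations.** $\mathcal K$ is a compact rectangle of $\mathbb R^d$ with non-empty interior, and $\mathcal P(\mathcal K)$ is the set of probability measures on it. The vector $\boldsymbol M^K_\mu$ lists the moments of $\mu$ of total degree at most $K$. Periodic means $2\pi$-periodic in each space variable.

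Networks are feedforward ReLU networks with affine output. The *size* of a network is its number of neurons (inputs included), plus its number of non-zero parameters, plus $\log_2(1+w)$, where $w$ is the largest absolute value of a parameter. The constants $C,c>0$ may change from line to line.

We use the following classical fact (see [6] for this and the other results of approximation theory used below). If $f$ is holomorphic and bounded by $1$ on a fixed complex neighbourhood of $[-1,1]^l$, its tensor Chebyshev interpolant of degree $n\ge2$ has uniform error at most $Ce^{-cn}$ on the cube. The interpolation operator has norm at most $n^C$.

## 2 The function to be learned

### 2.1 The control problem

Fix $T>0$, $\sigma>0$ and a kernel $k:\mathbb R^d\times\mathbb R^d\to\mathbb R^r$. Write $k\mu(x)=\int k(x,y)\mu(dy)$. For $t\in[0,T]$ and $\mu\in\mathcal P(\mathcal K)$, set

$$
V(t,\mu)=\inf_\alpha\ \mathbb E\Big[\int_t^T L\big(k\mu_s(X_s),\alpha_s\big)\,ds+g\big(k\mu_T(X_T)\big)\Big],
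\tag{2.1}
$$

where $dX_s=\alpha_s\,ds+\sigma\,dB_s$, $X_t\sim\mu$, and $\mu_s$ is the law of $X_s$. The infimum is over square integrable progressively measurable controls, on any filtered probability space carrying a Brownian motion $B$. We assume:

**(A)** The kernel $k$ is periodic and $C^2$. The functions $L:\mathbb R^r\times\mathbb R^d\to\mathbb R$ and $g:\mathbb R^r\to\mathbb R$ are real analytic. For $z$ in any bounded set and all $a$,
$$C^{-1}I\le\partial_a^2L(z,a)\le CI,\qquad |\partial_zL(z,a)|\le C(1+|a|^2).$$

This covers pairwise interactions of either sign and analytic functions of finitely many averages. It also covers a McKean–Vlasov drift, through $L=\frac12|a-b(z)|^2+f(z)$. Dependence on $x$ is obtained from components of $k$ that do not depend on $y$.

Let $H(z,p)=\min_a\{L(z,a)+a\cdot p\}$, with minimizer $\hat a(z,p)$. Both are real analytic by the implicit function theorem, and $\partial_zH=\partial_zL(z,\hat a)$. The Bellman equation associated with (2.1) is
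$$
\partial_tV+\int\Big[\tfrac{\sigma^2}{2}\operatorname{div}_x\partial_\mu V+H(k\mu,\partial_\mu V)\Big]d\mu=0,\qquad V(T,\mu)=\int g(k\mu)\,d\mu .
$$
We only use the definition (2.1).

The zero control has bounded cost, and $L\ge c|a|^2-C$. We may therefore restrict (2.1) to controls with
$$\mathbb E\int_t^T|\alpha_s|^2ds\le C. \tag{2.2}$$
Using the same control for two coupled initial conditions shows that $V(t,\cdot)$ is Lipschitz for the $1$-Wasserstein distance. We also have
$$
|V^k-V^{k'}|\le C\|k-k'\|_\infty,\qquad |V(T-\tau,\mu)-V(T,\mu)|\le C\sqrt\tau .\tag{2.3}
$$
The first bound follows by using the same control for two kernels in a bounded set. For the second, use the zero control in one direction, and $L\ge -C$ and $\mathbb E|X_T-X_{T-\tau}|\le C\sqrt\tau$ in the other.

In the rest of this section we make one more assumption. Let $S_\rho=\{x\in\mathbb C^d:\max_i|\operatorname{Im}x_i|\le\rho\}$, with $0<\rho\le1$.

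**(A$_\rho$)** The kernel is holomorphic near $S_\rho\times S_\rho$, and its derivatives of order at most $2$ are bounded there by $\Lambda$.

Constants may depend on $d,r,T,\sigma,L,g,\mathcal K,\Lambda$, but **never on $\rho$**. This will allow us to treat $C^q$ kernels by smoothing.

### 2.2 The optimality system

Put $\tau=T-t$ and rescale $[t,T]$ to $[0,1]$. Let $P_w=e^{w\sigma^2\Delta/2}$ and $G_w=\tau\nabla P_{\tau w}$. Given a function $\zeta=(z,p)$ of $(s,x)$, periodic in $x$, define linear forms $m_s$ on periodic functions by
$$
\langle m_s,\varphi\rangle=\langle\mu,P_{\tau s}\varphi\rangle+\int_0^s\langle m_v,\hat a(\zeta_v)\cdot G_{s-v}\varphi\rangle\,dv .\tag{2.4}
$$
This is the Fokker–Planck equation of the feedback $\hat a(\zeta)$. Write $km(x)=\langle m,k(x,\cdot)\rangle$ and $k^*(fm)(x)=\langle m,f\cdot k(\cdot,x)\rangle$, and set
$$
\psi=g(km_1)+k^*\big(\nabla g(km_1)\,m_1\big),\qquad h_s=H(\zeta_s)+k^*\big(\partial_zH(\zeta_s)\,m_s\big),
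$$
$$
\mathcal T(\zeta)_s=\Big(km_s,\ P_{\tau(1-s)}\nabla\psi+\int_s^1G_{v-s}h_v\,dv\Big),\tag{2.5}
$$
$$
\mathcal J(\zeta)=\tau\int_0^1\big\langle m_s,L(km_s,\hat a(\zeta_s))\big\rangle ds+\langle m_1,g(km_1)\rangle .\tag{2.6}
$$

The next lemma is the usual first order condition (compare [3]), with the bound that we need.

**Lemma 2.1.** *There is $R$ with the following property. For all $\tau\in(0,T]$ and $\mu\in\mathcal P(\mathcal K)$, there is a continuous periodic $\zeta^*:[0,1]\times\mathbb R^d\to[-R,R]^{r+d}$ such that $\zeta^*=\mathcal T(\zeta^*)$ and $V(T-\tau,\mu)=\mathcal J(\zeta^*)$.*

*Proof.* We argue in the original time variable. An optimal control $\alpha$ exists by the standard compactness argument [12]. Indeed, (2.2) makes the laws of $(X,B)$ tight along a minimizing sequence. The functions $k\mu_s$ then converge uniformly along a subsequence, and the cost is lower semicontinuous because $L$ is convex in $a$.

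For this control, put $z_s=k\mu_s$ and
$$
f_s(x)=\mathbb E\big[\partial_zL(z_s(X_s),\alpha_s)\cdot k(X_s,x)\big],\qquad
\psi(x)=g(z_T(x))+\mathbb E\big[\nabla g(z_T(X_T))\cdot k(X_T,x)\big].
$$
By (2.2), $\int_t^T\|f_s\|_{C^2}ds\le C$ and $z$ is $\frac12$-Hölder in time.

Take another admissible pair $(X',\alpha')$ starting from $\mu$. Use it with probability $\lambda$, and use $(X,\alpha)$ otherwise. Differentiating the cost at $\lambda=0$ shows that $\alpha$ minimizes the classical control cost
$$
\mathbb E\Big[\int_t^T\big(L(z_s(X'_s),\alpha'_s)+f_s(X'_s)\big)ds+\psi(X'_T)\Big].\tag{2.7}
$$

Mollify $f$ in time to get $f^j\to f$ in $L^1([t,T];C^2)$. Let $u^j(s,x)$ be the value function of (2.7) with $f^j$ in place of $f$. Its nearly optimal controls satisfy (2.2). Using the same control from two starting points gives $|\nabla u^j|\le R$, with $R\ge\Lambda$ independent of $j,t,\mu$.

The same bound holds if the controls are restricted to a large ball. The Hamiltonian is then globally Lipschitz in $p$, so the restricted equation has a classical solution [13], and the gradient bound makes the restriction inactive. By verification, $u^j$ is a classical solution of
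$$\partial_su^j+\tfrac{\sigma^2}2\Delta u^j+H(z,\nabla u^j)+f^j=0,\qquad u^j_T=\psi .$$
Duhamel's formula and the singular Gronwall lemma give
$$\sup_s\|u^i_s-u_s^j\|_{C^1}\le C\int_t^T\|f^i_s-f^j_s\|_{C^1}ds.$$
So $u^j$ converges to a solution $u$ of the Duhamel equation with source $f$.

Apply Itô's formula to $u^j$ and let $j\to\infty$. The cost (2.7) equals
$$
\langle\mu,u_t\rangle+\mathbb E\int_t^T\big[L(z,\alpha')+\alpha'\cdot\nabla u-H(z,\nabla u)\big](s,X'_s)\,ds .
$$
The integrand is non-negative and vanishes only for $\alpha'=\hat a(z,\nabla u)$. This bounded feedback is admissible by Girsanov's theorem. Hence $\alpha_s=\hat a(z_s,\nabla u_s)(X_s)$, and so $f_s=k^*(\partial_zH(z_s,\nabla u_s)\mu_s)$. After rescaling time, $\zeta^*=(z,\nabla u)$ has the stated properties. ∎

### 2.3 A holomorphic family of controls

For $0<\eta\le\frac14$, consider the rhombus
$$\Omega_\eta=\{s\in\mathbb C:\ |\operatorname{Im}s|\le\eta\min(\operatorname{Re}s,1-\operatorname{Re}s)\}.$$
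Let $\mathcal H$ be the space of periodic functions that are continuous on $S_\rho$ and holomorphic inside. Let $Z$ be the analogous space of $\mathbb C^{r+d}$-valued functions on $\Omega_\eta\times S_\rho$. Both carry the supremum norm. A function is called *real* if it is real for real arguments.

Let $\|\cdot\|_*$ be the norm of the dual $\mathcal H^*$. Let $\mathcal M$ be the set of $\mu\in\mathcal H^*$ with $\|\mu\|_*\le2$ that are real on real functions. It contains $\mathcal P(\mathcal K)$. For $\delta>0$, define

- $\mathcal B_\delta$, the set of real $\zeta\in Z$ all of whose values are within $\delta$ of $[-R,R]^{r+d}$;
- $\mathcal U_\delta=\{\zeta\in Z:\operatorname{dist}(\zeta,\mathcal B_\delta)<3\delta\}$;
- $\Sigma_\delta=\{\tau\in\mathbb C:\ 0<|\tau|<2T,\ |\arg\tau|<\delta\}$.

For complex $s$, the integrals in (2.4) and (2.5) are taken along segments. In the *continuous setting* we replace $\Omega_\eta$ by $[0,1]$ and $S_\rho$ by $\mathbb R^d$, and we only require the functions to be continuous.

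**Lemma 2.2.** *There are $\delta\in(0,\frac14]$ and $C_1$ such that the following holds whenever $\rho\le\eta\le\delta$, and also in the continuous setting. For $\mu\in\mathcal M$, the maps $(\zeta,\tau)\mapsto\mathcal T(\zeta)\in Z$ and $(\zeta,\tau)\mapsto\mathcal J(\zeta)$ are holomorphic on $\mathcal U_\delta\times\Sigma_\delta$. They are bounded by $C_1$ and are $C_1$-Lipschitz in $\mu$ for $\|\cdot\|_*$. Each function $\mathcal T(\zeta)$ is $\frac12$-Hölder in $(s,x)$ with constant $C_1$.*

*Proof.* **Heat kernel bounds.** For $|\arg w|\le\pi/3$, the operator $P_w$ integrates real translates against a complex Gaussian. The derivatives of order $j$ of this Gaussian have $L^1$ norm at most $C|w|^{-j/2}$. Real translations are isometries of $\mathcal H$. Hence, for $0<|\tau|<4T$, $|\arg\tau|<\pi/12$ and $|\arg w|\le\pi/4$, the operator norms on $\mathcal H$ satisfy
$$
\|P_{\tau w}\|\le C,\quad\|G_w\|\le C|w|^{-1/2},\quad\|\nabla G_w\|\le C|w|^{-1},\quad\|\partial_wG_w\|\le C|w|^{-3/2}.\tag{2.8}
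$$

**The forward equation.** Fix $\delta_0$ such that $H$, $\partial_zH$ and $\hat a$ are holomorphic and bounded within distance $4\delta_0$ of $[-R,R]^{r+d}$. For $\zeta\in\mathcal U_{\delta_0}$ and $\tau$ as in (2.8), the $j$-th term of the Picard series of (2.4) has dual norm at most
$$C^{j+1}\|\mu\|_*/\Gamma(1+j/2).\tag{2.9}$$
So (2.4) has a unique bounded solution. It is linear in $\mu$, and $\|m_s\|_*\le C\|\mu\|_*$.

Parametrize the segments by $v=\lambda s$, $\lambda\in[0,1]$. By induction on the terms of the series, $\langle m_s,\varphi\rangle$ is continuous on $\Omega_\eta$, holomorphic inside, and holomorphic in $(\zeta,\tau)$. In particular $h$ is bounded, and so are $km_s$ and its first two derivatives in $x$.

**Hölder bounds.** Let $I(s)=\int_s^1G_{v-s}h_v\,dv$. By (2.8), $G_wh_v$ is $\frac12$-Hölder in $x$ with constant $C|w|^{-3/4}$, which is integrable. So $I$ is $\frac12$-Hölder in $x$.

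Now let $s_1,s_2\in\Omega_\eta$ and $\omega=|s_1-s_2|$. If $|1-s_1|\le10\omega$, both $I(s_1)$ and $I(s_2)$ are $O(\sqrt\omega)$. Otherwise, let $s_3$ be the point of $[s_1,1]$ at distance $10\omega$ from $s_1$. For $s\in[s_1,s_2]$ and $v\in[s_3,1]$, we have $|\arg(v-s)|\le\pi/4$ and $|v-s|\ge\frac12|v-s_1|$.

By Cauchy's theorem in the convex set $\Omega_\eta$, we may compute $I(s_2)$ along $[s_2,s_3]\cup[s_3,1]$. The segments $[s_1,s_3]$ and $[s_2,s_3]$ contribute $O(\sqrt\omega)$. On the common segment, the difference is at most
$$C\omega\int_{10\omega}^\infty\lambda^{-3/2}d\lambda\le C\sqrt\omega.$$
Thus $I$ is $\frac12$-Hölder in $s$.

The same argument, with time reversed, applies to the integral in (2.4) with $\varphi=k(x,\cdot)$. The first term of (2.4) is then Lipschitz in $s$, because $\|\Delta\varphi\|\le C$. So $km$ is $\frac12$-Hölder in $(s,x)$.

**Choice of $\delta$.** None of the constants so far depends on $\delta\le\min(\delta_0/2,\pi/24)$. If $\zeta\in\mathcal B_\delta$ and $\tau>0$, then $km$ is real. Cauchy's estimates in $(\zeta,\tau)$ and the Hölder bound therefore give
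$$|\operatorname{Im}km_s(x)|+|\operatorname{Im}\hat a(\zeta_s(x))|\le C\sqrt\delta\quad\text{on }\Omega_\eta\times S_\rho,$$
for $(\zeta,\tau)\in\mathcal U_\delta\times\Sigma_\delta$ and $\rho\le\eta\le\delta$. The real parts lie in a fixed box. Choose a convex complex neighbourhood of this box on which $L$ and $g$ are holomorphic with bounded derivatives up to order two. Fix $\delta$ so that the values above stay in a fixed compact subset of this neighbourhood.

Then $\mathcal J$ and $\psi$ are well defined and bounded, and $\|\nabla\psi\|+\|\nabla^2\psi\|\le C$. The term $P_{\tau(1-s)}\nabla\psi$ is Lipschitz in $x$. Its derivative in $s$ is $O(|1-s|^{-1/2})$, so it is $\frac12$-Hölder.

The map $\mathcal T$ is bounded, and it is holomorphic after evaluation at each $(s,x)$. Hence it is holomorphic with values in $Z$. Finally, (2.5) and (2.6) are Lipschitz in $m$, which gives the Lipschitz bound in $\mu$. In the continuous setting the proof is the same, with all paths in $[0,1]$. ∎

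The map $\mathcal T$ may have many fixed points. It becomes a contraction once its coarse part is prescribed.

**Proposition 2.3.** *There are $\ell\in\mathbb N$ and $\eta,\gamma,C>0$ such that, for every $\rho\le\eta$, there is a function $W(\theta,\tau,\mu)$ with the following properties. For $\mu\in\mathcal M$, it is holomorphic and bounded by $C$ for $\tau\in\Sigma_\delta$ and $\theta$ in the complex $\gamma$-neighbourhood of $[-1,1]^\ell$. It is $C$-Lipschitz in $\mu$ for $\|\cdot\|_*$. Moreover,*
$$
V(T-\tau,\mu)=\min_{\theta\in[-1,1]^\ell}W(\theta,\tau,\mu),\qquad\tau\in(0,T],\ \mu\in\mathcal P(\mathcal K).\tag{2.10}
$$

*Proof.* Let $\Pi f=\sum_if(\xi_i)e_i$, where $(\xi_i)$ is a regular grid of $[0,1]\times[0,2\pi)^d$. Each $e_i$ is the corresponding product of a Bernstein polynomial in $s$ and of normalized, translated Fejér kernels in $x$. The $e_i$ are entire. For real $(s,x)\in[0,1]\times\mathbb R^d$, they are non-negative and sum to one.

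Fix the grid so fine that $|f-\Pi f|\le\delta/4$ on $[0,1]\times\mathbb R^d$ for every periodic $f$ with $\frac12$-Hölder constant $C_1$. Let $\ell$ be $r+d$ times the number of nodes, and put $e(\theta)=R\sum_i\theta_ie_i$ with $\theta_i\in\mathbb C^{r+d}$.

When $(s,x)\in\Omega_\eta\times S_\rho$ is replaced by its real part, $\mathcal T(\zeta)$ changes by $O(\sqrt\eta)$ and each $e_i$ changes by $O(\eta)$. We can therefore fix $\eta\le\delta$ such that
$$
\|(I-\Pi)\mathcal T(\zeta)\|\le\delta/2\ \text{ on }\mathcal U_\delta,\qquad e(\theta)\in\mathcal B_\delta\ \text{ for }\theta\in[-1,1]^\ell .
$$
Choose $\gamma$ so that $\operatorname{dist}(e(\theta),\mathcal B_\delta)<\delta$ on the $\gamma$-neighbourhood of the cube.

For such $\theta$, the map
$$F(w)=(I-\Pi)\,\mathcal T\big(e(\theta)+w\big)\tag{2.11}$$
is holomorphic for $\|w\|<2\delta$ and bounded by $\delta/2$. By Cauchy's estimate, it is a $\frac12$-contraction of the ball $\|w\|\le\delta$. Its fixed point $w_\theta$ is the uniform limit of the iterates of $0$. So $w_\theta$ is holomorphic in $(\theta,\tau)$, Lipschitz in $\mu$, and real when $\theta$ and $\tau$ are real. Set
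$$\zeta_\theta=e(\theta)+w_\theta,\qquad W(\theta,\tau,\mu)=\mathcal J(\zeta_\theta).$$
The regularity of $W$ follows from Lemma 2.2.

Let $\theta,\tau$ be real and $\mu\in\mathcal P(\mathcal K)$. The feedback $\hat a(\zeta_\theta)$ is bounded and Lipschitz in $x$. By Itô's formula, the laws of the corresponding diffusion solve (2.4). Thus $W$ is the cost of an admissible control, and $W\ge V$.

Conversely, take $\zeta^*$ from Lemma 2.1 and put $\theta_i^*=\zeta^*(\xi_i)/R$. Then $e(\theta^*)=\Pi\zeta^*$, and
$$w^*:=\zeta^*-\Pi\zeta^*=(I-\Pi)\mathcal T(\zeta^*)$$
is a fixed point of (2.11) in the continuous setting, of norm at most $\delta/2$. The restriction of $w_{\theta^*}$ to real arguments is another one. Since $F$ is also a contraction in that setting, they coincide. Hence $W(\theta^*,\tau,\mu)=\mathcal J(\zeta^*)=V(T-\tau,\mu)$. ∎

## 3 The networks

### 3.1 The bin and quantile networks

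The bin network of [20] reads the masses of the $J^d$ cells of a regular grid of $\mathcal K$. The quantile network of [25], for $d=1$, reads the quantiles at the levels $i/(K+1)$, $1\le i\le K$. Neither can benefit from smoothness of the target.

**Proposition 3.1.** *Let $U$ be continuous on $\mathcal P(\mathcal K)$ and let $\operatorname{osc}U=\max U-\min U$. Suppose that some function of the features approximates $U$ within $\varepsilon$ on all distributions with a density. Then*
$$\varepsilon\ge\frac{\operatorname{osc}U}{4J}\ \text{ for bins},\qquad\varepsilon\ge\frac{\operatorname{osc}U}{4(K+2)}\ \text{ for quantiles}.$$

*Proof.* Call $\mu$ and $\mu'$ *neighbours* if they are limits of distributions $\mu_j$ and $\mu'_j$ with densities, where $\mu_j$ and $\mu_j'$ have the same features. Then $|U(\mu)-U(\mu')|\le2\varepsilon$. It suffices to join every $\mu$ to one fixed Dirac mass in $J$, respectively $K+2$, steps.

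For bins, moving mass inside closed cells produces a neighbour. First move all mass to the lower corners of the cells. Then repeatedly lower by one every non-zero index of each corner. After $J$ steps, all mass is at the lower corner of $\mathcal K$.

For quantiles, let $u_i=i/(K+1)$. Two quantile functions $Q$ and $Q'$ give neighbours if the intervals $[Q(u_i-),Q(u_i+)]$ and $[Q'(u_i-),Q'(u_i+)]$ meet for each $1\le i\le K$. Indeed, both can then be approximated in $L^1$ by strictly increasing, continuous, piecewise linear functions that agree at the $u_i$.

First replace $Q$ by the constant $Q(u_i+)$ on each interval $(u_i,u_{i+1})$, $0\le i\le K$. Then shift these values one interval to the right, inserting $\min\mathcal K$ on the first interval. After $K+1$ shifts we reach the Dirac mass at $\min\mathcal K$. ∎

### 3.2 The moment network

We first record that a network can run a Boolean circuit on real inputs. The proof combines bit extraction, as in [2], with a median over shifted copies, a device close to that of [16].

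**Lemma 3.2.** *Let $\mathcal C$ be a Boolean circuit with $S$ gates. Suppose that it reads $l$ numbers of $2^{-b}\mathbb Z\cap[-2^b,2^b)$ in binary and returns one such number. There is a network of size at most $(S+l+b)^C$ whose output at any $y\in[-2^{b-1},2^{b-1}]^l$ lies between the least and the greatest of the values $\mathcal C(y')$, $|y'-y|_\infty\le2^{-b}$.*

*Proof.* Put $Y_i=2^b(y_i+2^b)$ and $\omega=1/(4l+2)$. If $Y_i$ is at distance at least $\omega$ from $\mathbb Z$, the digits of $\lfloor Y_i\rfloor$ are computed exactly, one after another, by ramp functions of slope $1/\omega$. Boolean gates are realized exactly on $\{0,1\}$.

Run $2l+1$ copies of this network, adding $j/(2l+1)$ to every $Y_i$ in copy $j=0,\dots,2l$. Each coordinate is closer than $\omega$ to $\mathbb Z$ in at most one copy. So at least $l+1$ copies return one of the values $\mathcal C(y')$. Return the median of the outputs, computed by sorting with minima and maxima. ∎

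In particular, networks of size $b^C$ approximate within $2^{-b}$ the product of two numbers bounded by $2^b$. They do the same for a fixed real analytic function on a fixed box, by evaluating a polynomial of degree $O(b)$. These two facts are well known [26, 19].

We also use a consequence of Renegar's decision procedure for the existential theory of the reals [23].

**(R)** *Fix $\ell$. Given a polynomial in $\ell$ variables, of degree at most $b$ and with integer coefficients of at most $b$ bits, one can decide in $b^{C(\ell)}$ bit operations whether it takes a non-positive value on $[-1,1]^\ell$.*

By bisection, its minimum on the cube is computed within $2^{-b}$ in polynomial time, and hence by a circuit of polynomial size. No assumption is made on the set of minimizers.

**Theorem 3.3.** *Assume (A). In each of the two cases below there are $C$ and $\kappa$ with the following property. For every $\varepsilon\in(0,\frac12)$, there are $K$ and a network $\Phi$ such that*
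$$
\big|V(t,\mu)-\Phi(t,\boldsymbol M_\mu^K)\big|\le\varepsilon\qquad\forall\,t\in[0,T],\ \mu\in\mathcal P(\mathcal K).
$$

*(i) If $k$ is real analytic, then*
$$K\le C\log(1/\varepsilon),\qquad\operatorname{size}\Phi\le C\log^\kappa(1/\varepsilon).$$

*(ii) If $k\in C^q$ for an integer $q\ge2$, then*
$$K\le C\varepsilon^{-1/q}\log(1/\varepsilon),\qquad\operatorname{size}\Phi\le C\varepsilon^{-2d/q}\log^\kappa(1/\varepsilon),\qquad\operatorname{depth}\Phi\le C\log^\kappa(1/\varepsilon).$$
*Here $C$ and $\kappa$ depend on $k$ only through a bound on $\|k\|_{C^q}$.*

*Proof.* Steps 1 to 4 prove the following claim.

*Assume (A$_\rho$) with $\rho\le\eta$. If $n$ exceeds a constant and $2^{-n}\le\rho$, there is a network with*
$$K\le Cn/\rho,\qquad\text{size}\le\rho^{-2d}n^C,\qquad\text{depth}\le n^C,\qquad\text{error}\le C2^{-n/2}.\tag{3.1}$$

**Step 1. From moments to a trigonometric polynomial.** The Fourier coefficients of $\varphi\in\mathcal H$ satisfy $|\hat\varphi(j)|\le e^{-\rho|j|_1}\|\varphi\|$. For $\mu\in\mathcal P(\mathcal K)$,
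$$\langle\mu,\varphi\rangle=\sum_{j\in\mathbb Z^d}\hat\varphi(j)c_j(\mu),\qquad c_j(\mu)=\int e^{\mathrm ij\cdot x}\mu(dx).\tag{3.2}$$
Let $J=\lceil(d+1)n/\rho\rceil$. Define $\tilde\mu$ by keeping only the terms $|j|_\infty\le J$, and by replacing each exponential by its Taylor polynomial of degree $K$. Then $\tilde\mu$ is real and depends linearly on $\boldsymbol M^K_\mu$. If $K$ is a large enough constant multiple of $J$,
$$
\|\mu-\tilde\mu\|_*\le C\rho^{-d}e^{-\rho J}+(2J+1)^d(CJ/K)^K\le C2^{-n}.
$$
So $\tilde\mu\in\mathcal M$ and $|W(\theta,\tau,\mu)-W(\theta,\tau,\tilde\mu)|\le C2^{-n}$.

We identify $\tilde\mu$ with its density on a period cell. This trigonometric polynomial need not be positive. On $S_\rho$ it is bounded by $2(2J+1)^de^{d\rho J}\le2^{Cn}$.

**Step 2. A finite computation of $W$.** Fix $\theta\in[-1,1]^\ell$ and $\tau\in(0,T]$. With initial condition $\tilde\mu$, the Picard iterates of (2.4) have the densities
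$$
m^{(0)}_s=P_{\tau s}\tilde\mu,\qquad m_s^{(j+1)}=m_s^{(0)}-\tau\int_0^s\operatorname{div}P_{\tau(s-v)}\big(\hat a(\zeta_v)m_v^{(j)}\big)dv .
$$
The estimate leading to (2.9) also holds in the supremum norm. So these densities are bounded by $2^{Cn}$ on $\Omega_\eta\times S_\rho$. In the dual norm, (2.9) gives $\|m_s-m^{(n)}_s\|_*\le C2^{-n}$.

Replace $m$ by $m^{(n)}$ in $\mathcal T$ and $\mathcal J$. For large $n$, the arguments of $L$ and $g$ remain in the neighbourhood chosen in Lemma 2.2, and both maps change by at most $C2^{-n}$. Apply the modified map (2.11) $n$ times, starting from $w=0$. The iterates stay in the ball $\|w\|\le\delta$, and the last one is within $C2^{-n}$ of $w_\theta$. The modified $\mathcal J$ then gives a number $\widetilde W$ with
$$|\widetilde W-W(\theta,\tau,\mu)|\le C2^{-n}.$$

Expand $\nabla\psi$ by the chain rule. Then $\widetilde W$ is obtained from $m^{(0)}$ and $e(\theta)$ by $O(n^2)$ operations of two kinds.

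- *Pointwise operations:* sums, products, and the functions $\hat a,H,\partial_zH,L,g,\nabla g$ applied to arguments bounded by $C$.
- *Linear operations:* the two Duhamel integrals, integration in space against $k$ or its first derivatives, the map $f\mapsto P_{\tau(1-s)}f_1$, the operator $\Pi$, and the integrals in (2.6).

Every intermediate function is real, continuous on $\Omega_\eta\times S_\rho$, holomorphic inside, and bounded by $2^{Cn}$.

**Step 3. A network for this computation.** Put $\bar n=n^4$. Divide $[2^{-\bar n},1-2^{-\bar n}]$ into the intervals $[2^{-i-1},2^{-i}]$, $1\le i<\bar n$, and their reflections about $\frac12$. Divide a period cell into $O(\rho^{-d})$ cubes of side at most $\rho$.

On each product of an interval and a cube, take the Chebyshev nodes of degree $\bar n$. Add the spatial nodes at the times $0$ and $1$. The resulting grid has at most $\rho^{-d}n^C$ points. Let $\mathcal If$ be the piecewise interpolant of $f$, set to zero at the omitted times $(0,2^{-\bar n})\cup(1-2^{-\bar n},1)$.

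After rescaling, each cell has a fixed complex neighbourhood inside $\Omega_\eta\times S_\rho$. Every intermediate function $f$ therefore satisfies $|f-\mathcal If|\le2^{Cn}e^{-c\bar n}$ outside the omitted times.

Each linear operation $\mathcal L$ has norm at most $C$ on bounded Borel periodic functions on $[0,1]\times\mathbb R^d$. At a grid point, $\mathcal Lf$ depends on the omitted times only through a time integral with weight at most $C|s-v|^{-1/2}$. These times contribute at most $C2^{-\bar n/2}\|f\|$. Hence
$$|\mathcal Lf-\mathcal L\mathcal If|\le2^{Cn}e^{-c\bar n}\quad\text{on the grid}.$$
The grid values of $\mathcal L\mathcal If$ are obtained from those of $f$ by a fixed matrix, of $\ell^\infty$ operator norm at most $n^C$. We use this matrix as a layer.

Each pointwise operation is performed at each grid point, within $2^{-\bar n}$, by a network of size $n^C$. Values needed later are carried forward by identity neurons. Suppose that all values computed so far have error at most $\epsilon\le1$. After one more operation, the error is at most
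$$2^{Cn}(\epsilon+e^{-c\bar n}).$$
After $O(n^2)$ operations it is at most $2^{Cn^3}e^{-cn^4}\le2^{-n}$, for large $n$.

The grid values of $m^{(0)}$ are linear functions of the at most $(Cn/\rho)^d$ moments, with coefficients bounded by $2^{CK}$. Those of $e(\theta)$ are constants. For each fixed $(\theta,\tau)$, we thus have a network of size $\rho^{-2d}n^C$ and depth $n^C$ that computes $W(\theta,\tau,\mu)$ from $\boldsymbol M^K_\mu$ within $C2^{-n}$.

**Step 4. The minimization.** Consider the boxes
$$[-1,1]^\ell\times[2^{-i}T,2^{1-i}T],\qquad1\le i\le n,$$
each rescaled to $[-1,1]^{\ell+1}$. By Proposition 2.3, $W(\cdot,\cdot,\mu)$ is bounded and holomorphic on a fixed neighbourhood of each rescaled box. Its Chebyshev interpolants of degree $Cn$ therefore have error at most $2^{-n}$.

As $\ell$ is fixed, there are at most $n^C$ nodes in total. Place one network from Step 3 at each node. A linear layer turns the outputs into the monomial coefficients of $n$ polynomials. These coefficients are bounded by $2^{Cn}$, and each polynomial is within $n^C2^{-n}$ of $W$ on its box.

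Let $b$ be a large constant multiple of $n$. Consider a circuit that reads these coefficients and $\tau/T=1-t/T$, with precision $2^{-b}$. It clips $\tau/T$ to $[2^{-n},1]$, selects a box containing this time, and substitutes the time into the corresponding polynomial. It then computes the minimum over $\theta\in[-1,1]^\ell$ within $2^{-n}$. By (R), it has $n^C$ gates.

Cauchy's estimate gives $|\partial_\tau W|\le C/\tau$. Together with (2.3) and (2.10), this shows that the output of the circuit is within $C2^{-n/2}$ of $V(t,\mu)$, for *every* rounding of its inputs. Lemma 3.2 turns the circuit into a network of size $n^C$ with the same error bound. This proves (3.1).

**Step 5. Conclusion.** A periodic real analytic kernel satisfies (A$_\rho$) for some fixed $\rho$, which we may decrease so that $\rho\le\eta$. Taking $n=\lceil C\log(1/\varepsilon)\rceil$ proves (i).

If $k\in C^q$, let $k'$ be its de la Vallée Poussin mean of order $D$ in all $2d$ variables. It is a trigonometric polynomial of degree at most $2D$ in each variable, and
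$$\|k-k'\|_\infty\le CD^{-q},\qquad\|k'\|_{C^2}\le C .$$
On $S_{1/D}\times S_{1/D}$, a trigonometric polynomial of this degree is bounded by $e^{4d}$ times its real supremum. So $k'$ satisfies (A$_{1/D}$) with $\Lambda$ independent of $D$.

Take $D=\lceil C\varepsilon^{-1/q}\rceil$, $\rho=\eta/D$ and $n=\lceil C\log(1/\varepsilon)\rceil$. Then (3.1) for $k'$ and the first bound in (2.3) prove (ii). ∎

**Remark 3.4.** With $\hat K$ features and an analytic kernel, the moment network has error at most $C\exp(-c\hat K^{1/d})$ and size polynomial in $\hat K$. If $V(t,\cdot)$ is not constant, Proposition 3.1 gives an error of at least $c\hat K^{-1/d}$ for bins, and for quantiles when $d=1$, whatever the size of the network.

### 3.3 The training error

We consider the loss of [25], with time as an extra input. Let $\nu$ be any probability measure on $[0,T]\times\mathcal P(\mathcal K)$. Draw $M\ge5$ independent pairs $(t^i,\mu^i)$ from $\nu$. Let $\hat\mu^i$ be the empirical measure of $N$ independent samples from $\mu^i$, and set
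$$\widetilde{\mathcal R}(\Phi)=\frac1M\sum_{i=1}^M\big|V(t^i,\mu^i)-\Phi(t^i,\boldsymbol M^K_{\hat\mu^i})\big|^2 .$$
Let $\mathcal R(\Phi)$ be the mean squared error on an independent triple $(t,\mu,\hat\mu)$. Outputs are clipped to $[-\|V\|_\infty,\|V\|_\infty]$.

**Corollary 3.5.** *Assume (A), with $k$ analytic. Let $K$ and $S$ be the degree and the size bound given by Theorem 3.3 for $\varepsilon=M^{-1/2}$. Let $\hat\Phi$ minimize $\widetilde{\mathcal R}$ among networks of size at most $S$. Then, with constants independent of $\nu$,*
$$\mathbb E\,\mathcal R(\hat\Phi)\le C\Big(\frac{\log^{\kappa'}M}{M}+\frac1N\Big).$$

*Proof.* Here $\rho$ is fixed. By Proposition 2.3 and (3.2),
$$|V(t,\mu)-V(t,\hat\mu)|\le C\sum_je^{-\rho|j|_1}|c_j(\mu)-c_j(\hat\mu)|.$$
The right-hand side has $L^2$ norm at most $CN^{-1/2}$. Theorem 3.3 applies to the atomic measure $\hat\mu$, so its network $\Phi^*$ satisfies $\mathcal R(\Phi^*)\le C(1/M+1/N)$.

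The networks of size at most $S$ fit in one architecture with polynomially many parameters. Their pseudo-dimension is therefore at most $S^C$ [2]. For a uniformly bounded class of pseudo-dimension at most $P$, the relative deviation inequality of [9] gives
$$\mathbb E\sup_\Phi\big(\mathcal R(\Phi)-2\widetilde{\mathcal R}(\Phi)\big)\le CP\,\frac{\log M}M.$$
Since $\widetilde{\mathcal R}(\hat\Phi)\le\widetilde{\mathcal R}(\Phi^*)$, we get $\mathbb E\mathcal R(\hat\Phi)\le2\mathcal R(\Phi^*)+CS^C(\log M)/M$. ∎

## 4 Test cases

In all three cases, $L(z,a)=\frac12|a|^2$.

### 4.1 The number of moments

Take $d=1$, $g(z)=z$ and $k(x,y)=f(y):=1/(2-\cos y)$, so that $V(T,\mu)=\int f\,d\mu$. Let $E_K$ be the uniform distance on $\mathcal K$ from $f$ to the polynomials of degree $K$.

By the Hahn–Banach theorem, there are two probability measures with the same moments up to degree $K$ whose values of $V(T,\cdot)$ differ by $2E_K$. So every moment network has error at least $E_K$. Since $f$ is not entire, Bernstein's theorem gives $E_K\ge e^{-CK}$ for infinitely many $K$. Hence Theorem 3.3(i) cannot hold with $K=o(\log(1/\varepsilon))$.

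### 4.2 The size for a $C^q$ kernel

**Proposition 4.1.** *Let $r=1$ and $g(z)=z$. Suppose that for every periodic $k$ with $\|k\|_{C^q}\le1$, some moment network of size at most $S$ and depth at most $D$ approximates $V$ within $\varepsilon$. Then, for small $\varepsilon$,*
$$SD\ge c\,\varepsilon^{-2d/q}/\log^2(1/\varepsilon).$$

*Proof.* Take grids $(x_i)$ and $(y_j)$ of mesh $h$ in two small disjoint cubes of $\mathcal K$, interior to one period cell. Let $\beta$ be smooth, supported in $\{|x|<\frac12\}$, with $\beta(0)=1$. For any signs $s_{ij}$, the periodic extension of
$$k(x,y)=ch^q\sum_{i,j}s_{ij}\,\beta\Big(\frac{x-x_i}h\Big)\beta\Big(\frac{y-y_j}h\Big)$$
has $C^q$ norm at most $1$, and
$$V\big(T,\tfrac12\delta_{x_i}+\tfrac12\delta_{y_j}\big)=ch^qs_{ij}/4 .$$
Choose $h$ so that $ch^q=8\varepsilon$. The networks then realize all sign patterns on $n\asymp\varepsilon^{-2d/q}$ fixed distributions.

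There are at most $S^{CS}$ architectures, counting the choice of $K$. Each has VC dimension at most $CSD\log S$ [2]. By Sauer's lemma, $2^n\le S^{CS}(n+1)^{CSD\log S}$, which gives the bound. ∎

### 4.3 The case without noise

Definition (2.1) also makes sense for $\sigma=0$. Controls may be randomized, because the probability space is arbitrary. The inclusion $\mathrm{NP}\subset\mathrm{P/poly}$ means that every problem in NP has Boolean circuits of polynomial size. It is widely believed to be false.

**Theorem 4.2.** *Let $d=1$, $T=1$, $\mathcal K=[0,3]$ and $q\ge2$. There are a periodic $C^q$ kernel and a polynomial $g$ with the following property. If, for $\sigma=0$ and all $\varepsilon\in(0,\frac12)$, moment networks of size at most $\varepsilon^{-C}$ approximate $V(0,\cdot)$ within $\varepsilon$, then $\mathrm{NP}\subset\mathrm{P/poly}$.*

For the same data and any $\sigma>0$, Theorem 3.3 gives size $\varepsilon^{-2/q}$ up to logarithms.

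*Proof.* **The data.** Consider all the constraints
$$u_i(1-u_i)=0,\qquad u_i+u_{i'}+u_{i''}-1=0\quad(i<i'<i'')$$
on real variables $u_1,u_2,\dots$. Number them $j=1,2,\dots$ by increasing largest variable. Constraint $j$ involves only variables of index at most $j$, and the constraints on the first $n$ variables have $j\le n^3$. Write constraint $j$ as $\lambda_{j,1}(u)\lambda_{j,2}(u)=0$ with affine factors, the second factor being $1$ for a constraint on three variables.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put
$$y_i=\frac1{2i},\qquad x_j=3-\frac1{2j},\qquad U_i(y)=4i^2\chi\big(10i^2(y-y_i)\big),\qquad b=2q+4 .$$
Define on $[-\pi,\pi]^2$, and extend periodically,
$$
k_0(x,y)=-\tfrac12x^2\chi(x),\qquad k_l(x,y)=\sum_jj^{-b}\chi\big(10j^2(x-x_j)\big)\,\lambda_{j,l}\big(U(y)\big),\quad l=1,2 .
$$
The bumps have disjoint supports. The $j$-th term has $C^q$ norm $O(j^{-2})$, so $k=(k_0,k_1,k_2)$ is $C^q$. Take $g(z)=z_0+(z_1z_2)^2$.

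**The cost of one particle.** Moving from $x$ to $y$ costs at least $\frac12(y-x)^2$, with equality at constant speed. Add the terminal term $z_0$, which depends only on $y$.

- If $x=0$, the sum is non-negative. It vanishes for $y\in[0,\frac12]$.
- If $x\in[\frac52,3]$, the sum is at least $\frac14(y-x)^2$. Indeed, $z_0\ge-\frac12$, and $z_0=0$ when $|y-x|\le\frac32$.

Put $u_i=\int U_i\,d\mu_1$, with $U_i$ extended periodically. The remaining term $(z_1z_2)^2$ is non-negative and vanishes for $y\in[0,\frac12]$. For $|y-x_j|\le1/(20j^2)$ it equals $j^{-4b}\big(\lambda_{j,1}(u)\lambda_{j,2}(u)\big)^2$.

**The reduction.** One-in-three satisfiability without negations is NP-complete [24, 7]. Given an instance with $n$ variables, let $\mathcal S\subset\{1,\dots,n^3\}$ index its clauses and the $n$ constraints $u_i(1-u_i)=0$. Set
$$\mu=\tfrac12\delta_0+\frac1{2|\mathcal S|}\sum_{j\in\mathcal S}\delta_{x_j}.$$

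Suppose that $u\in\{0,1\}^n$ satisfies the instance. Send mass $u_i/(4i^2)$ from $0$ to $y_i$, and leave the rest in place. This is possible because $\sum_i1/(4i^2)<\frac12$. The cost is zero, so $V(0,\mu)=0$.

Suppose instead that the instance is not satisfiable. Then every $u\in\mathbb R^n$ violates some constraint $j\in\mathcal S$ by at least $\frac1{10}$. Otherwise each $u_i$ would be within $\frac15$ of $\{0,1\}$, and rounding would give a solution.

For any control, consider such a constraint $j$. A particle starting at $x_j$ either moves by more than $1/(20j^2)$ or pays at least $j^{-4b}/100$ through $(z_1z_2)^2$. In both cases its cost is at least $cj^{-4b}$. Hence
$$V(0,\mu)\ge c\,n^{-3-12b}.$$

A network with accuracy a quarter of this gap therefore decides all instances with $n$ variables. By assumption its size is polynomial in $n$, and this also bounds $K$, the depth and the logarithm of the weights. The moments of $\mu$ are rational and computable in polynomial time. Rounding the weights and all intermediate values to polynomially many bits gives a Boolean circuit of polynomial size. ∎

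## 5 Conclusion

Moment networks approximate the value function of a diffusive mean-field control problem with analytic periodic data at a cost polynomial in the number of correct digits. No convexity in the distribution is needed, and singularities of the value function do not prevent this rate. Bins and quantiles cannot achieve it. For finitely smooth kernels, the whole solution costs no more than the worst terminal condition of the class, up to logarithms.

These results concern the existence of networks and the minimizer of the training loss. They do not show that gradient descent finds this minimizer. The constants and the exponent $\kappa$ depend on the dimension, the horizon, the noise and the coefficients, and our proof makes them large. Common noise, and the non-potential games of [15], are not covered.
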